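# A Lower Bound on the Length of the Linearized ℓ₁–ℓ₀ Homotopy for All Strictly Concave Smoothing Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing method of Haddou and Migot looks for a sparsest point of a polyhedron by minimizing $\sum_i\theta(x_i/r)$ for decreasing values of $r$. It starts from an $\ell_1$ solution and treats each subproblem by successive linearization. We ask how slowly $r$ must decrease on instances where the method can succeed. For every $d$ we construct, in time polynomial in $d$, a single polytope with the following property. For every strictly concave smoothing function $\theta$, the method finds a sparsest point if $r$ starts large enough and decreases to zero slowly enough. It fails if $r$ takes fewer than $2^d$ distinct values, however many linear programs are solved for each value. On a second family of polytopes, the iterates do not depend on $\theta$ or $r$ once they leave the $\ell_1$ solution, and they evaluate a quantified Boolean formula. It is therefore PSPACE-hard to decide whether any such tuning succeeds. These worst-case results concern inequality constraints and assume that each linear program is solved exactly, at a vertex.

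**Mathematics Subject Classification.** 90C26, 90C60 and 65K05

**Keywords:** smoothing functions; sparse optimization; homotopy; reweighted $\ell_1$; lower bounds

## Introduction

Let $F=\{x\in\mathbb R^n \mid Ax\le b\}\cap\mathbb R^n_+$ be a non-empty polyhedron, and let $\|x\|_0$ count the non-zero components of $x$. The sparse optimization problem and its usual convex relaxation are

$$\min_{x\in F}\|x\|_0, \tag{$P_0$}$$

$$\min_{x\in F}\|x\|_1. \tag{$P_1$}$$

Haddou and Migot [5] connect them through the concave problems

$$\min_{x\in F}\sum_{i=1}^n\theta(x_i/r),\qquad r>0, \tag{$P_r$}$$

where, for instance, $\theta(t)=t/(1+t)$ or $\theta(t)=1-e^{-t}$. Their algorithm starts from a solution of $(P_1)$ and lowers $r$ step by step. For each value it applies the successive linearization algorithm of Mangasarian [9], which is a form of reweighted $\ell_1$ minimization [3, 13].

If $(P_r)$ could be solved globally, one small value of $r$ would suffice [5, Proposition 2.1]. The intermediate values serve to guide a local solver, and [5] chooses them by a heuristic rule. This suggests a question. *Suppose that the method succeeds when $r$ decreases very slowly. Can it also succeed with a short list of values, if we are free to choose both the list and the function $\theta$?* The NP-hardness of $(P_0)$ does not settle this, since even the slow method may fail on hard instances.

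Some upper bounds are known. For fixed $r$, successive linearization terminates [9], and the smallest linearized decrease among its first $j$ steps is $O(1/j)$ [18]. Explicit schedules have been justified for related smoothing methods, under restricted isometry conditions [11] or a local strong convexity assumption [6].

The closest lower bounds concern other methods. The Lasso path can have exponentially many pieces [8], but its subproblems are convex, so intermediate parameter values can be skipped. The $k$-means method can take exponential time [17] and is PSPACE-complete to predict [14]. Homotopy methods for equilibria are also PSPACE-complete to predict [4]. Black [2] and Bach, Disser, Huiberts and Mosis [1] construct polytopes that defeat whole classes of pivot rules. Their bounds count moves along edges, whereas a linearization step may jump to any vertex. For simulated annealing, Sasaki and Hajek [15] prove a lower bound valid for every cooling schedule. We know of no earlier lower bound on the number of parameter values in the $\ell_1$–$\ell_0$ homotopy.

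We answer the question negatively, with one polytope for all strictly concave functions of the family. Its description has length polynomial in $d$. For each such $\theta$, at least $2^d$ values of $r$ are necessary, and $2^d+1$ well-chosen values suffice. The lower bound holds even if $\theta$ is changed along the way with full knowledge of the solution. The failure is also severe: for any fixed $\varepsilon>0$, we can arrange that the sparsest points have at most $n^\varepsilon$ non-zero components and all other points have at least $n-1$. We assume throughout that the linear programs are solved exactly and return vertices.

The construction combines two kinds of moves.

**Example 0.1.** *On the segment $\{(1-y,\,2+y)\mid 0\le y\le1\}$, a linearization step goes from $y=0$ to $y=1$ for every strictly concave $\theta$ and every $r$. On the segment $\{(1-y,\,2+2y)\mid 0\le y\le 1\}$, the move increases the $\ell_1$-norm, and it is made only if $\theta'(1/r)\ge2\theta'(2/r)$.*

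Moves of the first kind will operate a counter that ignores $\theta$ and $r$. Moves of the second kind will let the counter test the current parameter. The first kind is the classical transfer principle of majorization theory [10]. We also borrow the use of geometrically decreasing coefficients to simulate circuits in local search [7], and the use of a binary counter to drive a symmetric threshold network [12].

Section 1 defines the iterations. Section 2 constructs the polytopes, and Section 3 builds the counter. Section 4 proves the lower bound on the number of parameter values. Section 5 gives instances whose trajectory is independent of the tuning.

## 1 The homotopy scheme

We call $\theta:[0,\infty)\to[0,1)$ *admissible* if it is continuously differentiable, increasing and strictly concave, with $\theta(0)=0$ and $\lim_{t\to\infty}\theta(t)=1$. This is the family of [5] with the added requirement of strict concavity. Both examples above are admissible.

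A *weight function* is any strictly decreasing map $\omega:[0,\infty)\to(0,\infty)$. Given weight functions $\omega_0,\omega_1,\dots$, a *reweighted sequence* starts at a solution $x^0$ of $(P_1)$ and satisfies

$$x^{j+1}\in\arg\min_{x\in F}\ \sum_{i=1}^n\omega_j(x_i^j)\,x_i,\qquad x^{j+1}\text{ a vertex of }F. \tag{1}$$

Ties may be broken arbitrarily. We speak of a *homotopy sequence* when

$$\omega_j(t)=\theta'(t/r_j)$$

for an admissible $\theta$ and a *schedule* $r_0\ge r_1\ge\dots>0$. Repeated values in the schedule represent inner iterations, and a final stopping test only truncates the sequence. Thus the linearized algorithm of [5, Section 4] is covered.

The boundedness of $\theta$ enters only through the following fact.

**Lemma 1.1.** *Let $\theta$ be admissible and $\kappa>1$. There are arbitrarily large $t$ such that $\theta'(t)>\kappa\,\theta'(\kappa t)$.*

*Proof.* Otherwise the opposite inequality holds on some $[t_0,\infty)$ with $t_0>0$. Integrating it gives $1-\theta(t_0)\le1-\theta(\kappa t_0)$. This is impossible because $\theta$ is strictly increasing. □

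## 2 A family of polytopes

A *network* consists of finite sets $V$ of nodes and $E$ of edges, and an affine map

$$\ell(y)=\ell(0)+My,\qquad \ell:\mathbb R^E\to\mathbb R^V,$$

with integer coefficients. Each column $e$ of $M$ has one or two non-zero entries, of the same absolute value $w_e$, which we call the *size* of $e$. A *state* is a vector $y\in\{0,1\}^E$. We call $\ell_v(y)$ the *load* of $v$, and

$$\phi_e(y)=\sum_v \operatorname{sign}(M_{ve})\,\ell_v(y)$$

the *field* of $e$. We also specify an output edge $e_*$, a possibly empty set of *tolled* edges not containing $e_*$, and an initial state $y^0$ that vanishes on $e_*$ and on the tolled edges.

Set

$$N=2|E|,\qquad \delta=\frac1{3\max_e w_e},\qquad H=2\max_v\Big(1+|\ell_v(0)|+\sum_e|M_{ve}|\Big).$$

We make $N$ perturbed copies of each load, indexed by $c=(f,\sigma)\in E\times\{-1,1\}$:

$$\ell_{v,c}(y)=\ell_v(y)+\sigma\delta M_{vf}\,y_f .$$

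On $[0,1]^E$ we have $|\ell_{v,c}-\ell_v|\le1/3$ and $|\ell_{v,c}|\le H/2$. For an integer $J\ge1$, let $X(y)$ be the vector with the following components:

- $H+\ell_{v,c}(y)$ and $H-\ell_{v,c}(y)$, for all $v$ and $c$;
- $J$ copies of $1-y_{e_*}$, and one component $1+Jy_{e_*}$;
- $2H+y_e/(2H)$, for each tolled edge $e$.

The map $X$ is injective, since the difference of the copies $(f,1)$ and $(f,-1)$ determines $y_f$. On $[0,1]^E$ it is non-negative and satisfies

$$\|X(y)\|_1=\|X(y^0)\|_1+\frac1{2H}\sum_{e\text{ tolled}}y_e. \tag{2}$$

A *run* with weight functions $\omega_t$ is a sequence of states $y(0)=y^0,y(1),\dots$ in which $y(t+1)$ minimizes $y'\mapsto\sum_i\omega_t\big(X_i(y(t))\big)X_i(y')$ over $[0,1]^E$. For a weight function $\omega$, put

$$\psi(u)=\omega(H-u)-\omega(H+u),\qquad |u|\le H.$$

This function is odd and strictly increasing.

**Lemma 2.1.** *For a state $y$, the function $y'\mapsto\sum_i\omega(X_i(y))X_i(y')$ equals a constant minus $\sum_e\Phi_e\,y'_e$, where*

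$$\Phi_e=N\sum_vM_{ve}\bar\psi_{ve}+\mathbf 1_{e=e_*}\,J\big(\omega(1-y_e)-\omega(1+Jy_e)\big)-\mathbf 1_{e\text{ tolled}}\,\frac{\omega\big(2H+\frac{y_e}{2H}\big)}{2H}. \tag{3}$$

*Here $\bar\psi_{ve}$ is a convex combination of the numbers $\psi(\ell_{v,c}(y))$, with coefficients independent of $\omega$ and $y$. In every run:*

1. *if $\phi_e(y(t))>0$ and $e$ is not tolled, then $y_e(t+1)=1$;*
2. *if $\phi_e(y(t))<0$, then $y_e(t+1)=0$, except possibly when $e=e_*$ and $y_e(t)=1$.*

*Proof.* The coefficient of $y_e$ in $\ell_{v,(f,\sigma)}$ is $M_{ve}(1+\sigma\delta\mathbf 1_{f=e})$. The factors in parentheses are positive, and their sum over the copies is $N$. Collecting the coefficients of $y'_e$ gives (3).

Suppose that column $e$ has the two entries $\sigma_uw_e$ and $\sigma_vw_e$, with $\sigma_u,\sigma_v\in\{-1,1\}$, and that $\phi_e>0$. By integrality, $\sigma_u\ell_u+\sigma_v\ell_v\ge1$. The first term of (3) is at least

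$$Nw_e\Big(\psi\big(\sigma_u\ell_u-\tfrac13\big)+\psi\big(\sigma_v\ell_v-\tfrac13\big)\Big).$$

This is positive, because the two arguments have a positive sum and $\psi$ is odd and strictly increasing. A column with one entry and a negative field are treated in the same way. So the first term has the sign of $\phi_e$ whenever $\phi_e\ne0$.

The second term of (3) is non-negative and vanishes when $y_e=0$. The last term affects only tolled edges, and lowers $\Phi_e$. Both assertions follow. □

We now add one vertex in order to make the solution of $(P_1)$ unique. Let $U=\lceil H\,\|X(\mathbf 1)\|_1\rceil$. Then $U\ge2NH^2$, and $\|X(y)\|_1\le U$ on $[0,1]^E$. Define

$$F=\Big\{\big(X(y),\ U(1-\mu),\ U^2+(U+1)\mu\big)\ \Big|\ 0\le\mu\le1,\ \ 0\le y-(1-\mu)y^0\le\mu\mathbf 1\Big\}. \tag{4}$$

This is a pyramid. In the coordinates $(y,\mu)$, its *apex* is $(y^0,0)$ and its *base vertices* are the pairs $(y,1)$ with $y$ a state.

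Let $n$ be the number of components in (4). The number $n_0=n-J-1$ does not depend on $J$. We fix $\varepsilon\in(0,1)$ for the rest of the paper and take $J=n_0^{\lceil1/\varepsilon\rceil}$.

**Lemma 2.2.** *A rational description $F=\{x\ge0\mid Ax\le b\}$ can be computed from the network in polynomial time. The apex is the unique solution of $(P_1)$. The solutions of $(P_0)$ are the points with $y_{e_*}=1$. They have $n_0\le n^\varepsilon$ non-zero components, and every other point of $F$ has at least $n-1$.*

*Proof.* The map $(y,\mu)\mapsto x$ is affine and injective, with rational coefficients of polynomial length. Gaussian elimination gives the equations of its range and its inverse on that range, and hence the description.

By (2), $\|x\|_1$ equals a constant plus $\mu+\sum_{e\text{ tolled}}y_e/(2H)$. This is minimal only at the apex.

The only components that can vanish are $U(1-\mu)$ and the $J$ copies of $1-y_{e_*}$. Since $y_{e_*}=1$ forces $\mu=1$, the remaining claims follow. □

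**Lemma 2.3.** *Consider a reweighted sequence in $F$.*

1. *If $x^j$ is the apex and $x^{j+1},\dots,x^{j'}$ are not, then the $y$-coordinates of $x^j,\dots,x^{j'}$ form the beginning of a run with weight functions $\omega_j,\omega_{j+1},\dots$*
2. *If $x^j$ is the apex and*
$$\omega_j(U)>(1+1/U)\,\omega_j(U^2), \tag{5}$$
*then $x^{j+1}$ is a base vertex.*
3. *A homotopy sequence that has left the apex never returns to it.*
4. *A homotopy sequence leaves the apex if $r_j\to0$ and $r_{j+1}\ge2r_j/U$ for all $j$.*

*Proof.* The first assertion holds because the last two components of (4) are constant on the base.

Let the current vertex have state $y$, let $\omega$ be the current weight function, and let $(y',1)$ be a best base vertex in (1). Put

$$g=\sum_i\omega(X_i(y))\big(X_i(y^0)-X_i(y')\big)\ge0.$$

By (2), the differences $X_i(y^0)-X_i(y')$ have a non-positive sum. Subtracting $\omega(U)$ from every weight therefore does not decrease $g$. The shifted weights lie in $[0,\omega(0)-\omega(U)]$, so

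$$g\le\big(\omega(0)-\omega(U)\big)\|X(y^0)\|_1\le U\big(\omega(0)-\omega(U)\big). \tag{6}$$

The cost of $(y',1)$ minus the cost of the apex is

$$(U+1)\,\omega(U^2)-U\omega(U)-g \tag{7}$$

when the current vertex is the apex, and

$$(U+1)\,\omega(U^2+U+1)-U\omega(0)-g \tag{8}$$

otherwise. Condition (5) makes (7) negative, which proves the second assertion.

If a homotopy sequence leaves the apex at step $j$, then (7) is non-positive. With (6), this gives $(U+1)\theta'(U^2/r_j)\le U\theta'(0)$. Hence (8) is negative for every $r\le r_j$. This proves the third assertion.

For the last one, suppose that (5) fails for all $j$. For every large $t$ there is a $j$ with $U/r_j\le t<U/r_{j+1}\le U^2/(2r_j)$. Then

$$2\theta'(2t)\ge2\theta'(U^2/r_j)\ge\theta'(U/r_j)\ge\theta'(t),$$

which contradicts Lemma 1.1. □

## 3 A counter

Fix $d\ge1$. We assemble networks from three kinds of components: gates, latches and probes. Each component is placed on a level $k\in\{1,\dots,K\}$ and has the *scale*

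$$s=\Lambda^{K+1-k},\qquad\text{where }\Lambda=2^{d+6}|E|.$$

Each component has one *output node*. Its *value* is $1$ if its load is positive and $0$ otherwise.

A *wire* is an edge $e$ from an output node $u$ to a node $v$ on a strictly later level. It has $M_{ve}=w_e$, and either $M_{ue}=w_e$ (a *plain* wire) or $M_{ue}=-w_e$ (a *negating* wire). We use the same letter for an edge and for its state. In the formulas below, $\eta$ denotes the contribution to an output node of the wires leaving it and of any trigger edges attached to it.

**Gates.** A gate is a single output node with at most two incoming wires $Y_i$, each of size $2s$. Its load is

$$s-2s\sum_i(1-Y_i)+\eta.$$

**Latches.** A latch has an inner node $p$, an output node $v$ and four edges:

- an incoming *enabling* wire $W$ at $p$, of size $8s$;
- an edge $L$ whose only entry is $2s$, at $p$;
- an edge $S$ with entries $2s$ at $p$ and $v$;
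- a *trigger* edge $R$ with entries $2$ at $p$ and at a gate $\tau$ on a strictly later level.

The loads are

$$\ell_p=-1-8s(1-W)+2sL+2sS+2R,\qquad \ell_v=-s+2sS+\eta.$$

The latch is *empty* if $R=L=S=0$ and *full* if $R=L=S=1$. It is *triggered* when the value of $\tau$ is $1$. The edge $e_*$ will be the edge $S$ of a latch whose enabling wire is constantly $1$.

**Probes.** A probe of type $\nu\in\{0,1\}$ has an inner node $p$ with incoming wires $C,Z_1,\dots,Z_d$, an output node $v$, and a tolled edge $T_\nu$ joining $p$ and $v$. The loads are

$$\ell_p=s\Big(2+\nu+\sum_{i=1}^d2^{d+1-i}Z_i-2^{d+3}(1-C)+2T_\nu\Big),\qquad \ell_v=-s+2sT_\nu+\eta. \tag{9}$$

All wires leaving $v$ are plain. The edges $T_\nu$ are the only tolled edges.

**Lemma 3.1.** *The following statements hold in every run.*

1. *The value of a gate is the conjunction of its incoming wires. The value of a latch is $S$, and that of a probe is $T_\nu$.*
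2. *The state of a wire at time $t+1$ is the value of its source at time $t$, negated if the wire is negating.*
3. *A latch with $W(t)=0$ is empty at time $t+1$. A full latch with $W(t)=1$ stays full. An empty latch that is not triggered stays empty.*
4. *Suppose that a latch is empty and triggered at time $t$, and that $W=1$ at times $t,t+1,t+2$. Then its value remains $0$ through time $t+2$, and it is full at time $t+3$.*
5. *A probe with $C(t)=0$ has $T_\nu(t+1)=0$.*

*Proof.* Every edge contributing to $\eta$ at a node of scale $s$ has size at most $\max(2^{d+3}s/\Lambda,\,2)\le s/(8|E|)$. Thus $|\eta|\le s/8$. This proves the first statement, and shows that every output node has $|\ell|\ge7s/8$.

All loads in a component of scale $s$ are at most $2^{d+4}s$ in absolute value. The field of a wire is therefore dominated by its source, and Lemma 2.1 gives the second statement.

For a latch we have $|\ell_v|\le9s/8$ and $2\le|\ell_\tau|\le s$. The fields of $R$, $L$ and $S$ are $\ell_p+\ell_\tau$, $\ell_p$ and $\ell_p+\ell_v$. There are three cases.

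- If $W=0$, then $\ell_p\le1-4s$. All three fields are negative, and the latch becomes empty.
- If $W=1$ and $L+S\ge1$, then $\ell_p\ge2s-1$. All three fields are positive, and the latch becomes full.
- If $W=1$ and $L=S=0$, then $\ell_p=2R-1$ and $\ell_v\le-7s/8$. The new $R$ is the value of $\tau$, the new $L$ is the old $R$, and $S$ remains $0$.

The exception for $e_*$ in Lemma 2.1 never applies, since its latch is never in the first case. The third and fourth statements follow from this list.

Finally, a probe with $C=0$ has $\ell_p\le-9s$, so the field of $T_\nu$ is negative. □

Gates thus perform conjunction, negation and copying with unit delay, and a gate without inputs is the constant $1$. By inserting copies, any Boolean circuit can be implemented with any prescribed, sufficiently large delay. The number of gates is polynomial in the size of the circuit and in the delay.

The counter stores a word $z=(z_0,\dots,z_d)\in\{0,1\}^{d+1}$. Its *program* is a partial map $\iota$ from words to $\{0,\dots,d\}$, given by a Boolean circuit. We require that $z_{\iota(z)}=0$, and that $\iota(z)$ be undefined when $z_0=1$. If $\iota(z)=i$, the successor of $z$ is

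$$z^+=(z_0,\dots,z_{i-1},1,0,\dots,0).$$

For $0\le i\le d$, take two latches $\mathsf A_i$ and $\mathsf B_i$, with values $\alpha_i$ and $\beta_i$. For a common delay $D\ge6$, connect them by circuits implementing the following rules.

- The enabling wires of $\mathsf A_i$ and $\mathsf B_i$ equal $1$ at time $t$ if and only if $\alpha_k(t-D)=\beta_k(t-D)$ for all $k<i$.
- The latch $\mathsf B_i$ is triggered at time $t$ if and only if $\alpha_i(t-D)=1$.
- The latch $\mathsf A_i$ is triggered at time $t$ if and only if $\alpha(t-D)=\beta(t-D)$, $\iota(\beta(t-D))=i$ and $G(t)=1$.

The signal $G$ will be specified in each application. The output edge $e_*$ is the edge $S$ of $\mathsf A_0$.

These rules respect the levels. For $i=0,\dots,d$ in turn, we place the enabling circuit of the $i$-th pair and then the pair itself. All other components come afterwards, with the trigger circuits last. The delay $D$, the number of components and the bit lengths of the scales are polynomial in $d$ and in the sizes of the circuits used.

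In the initial state $y^0$, all latches are empty and all tolled edges are $0$. Each wire has the state it would have if the values of the latches and probes had always been $0$. The rules then hold from time $0$, with these values read as $0$ at negative times.

We say that the counter is *ready in $z$ at time $t$* if $\alpha=\beta=z$ at all times in $[t-D,t]$ and every latch is empty or full at time $t$. It is ready in the zero word at time $0$.

**Lemma 3.2.** *Suppose that the counter is ready in $z$ at time $t$. If $G(t)=0$ or $\iota(z)$ is undefined, it is ready in $z$ at time $t+1$. Otherwise it is ready in $z^+$ at time $t+2D+6$. In that case $\alpha\ne\beta$ throughout $[t+3,\,t+D+5]$, and $\alpha_0$ changes during the transition only if $\iota(z)=0$.*

*Proof.* At time $t$ all latches are enabled, and $\mathsf B_k$ is triggered only if it is full. In the first case no $\mathsf A_k$ is triggered, so no latch changes.

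In the second case let $i=\iota(z)$. Lemma 3.1 gives the following history, by induction on time.

1. We have $\alpha=\beta=z$ through time $t+2$, and $\mathsf A_i$ is full from time $t+3$.
2. The latch $\mathsf B_i$ is first triggered at time $t+D+3$. Its value becomes $1$ at time $t+D+6$, when it is full. Thus $\alpha_i\neq\beta_i$ exactly on $[t+3,t+D+5]$.
3. The latches of index $k>i$ are consequently disabled on $[t+D+3,t+2D+5]$. They are empty on $[t+D+4,t+2D+6]$.

No other change occurs. Indeed, for $t\le t'\le t+2D+5$, the values at time $t'-D$ satisfy either $\alpha=\beta=z$ or $\alpha_i\ne\beta_i$. So no $\mathsf A_k$ with $k\ne i$ is triggered at time $t'$, whatever $G(t')$ is. A latch $\mathsf B_k$ with $k\ne i$ is triggered only when it is full or disabled. All latches of index at most $i$ remain enabled.

Hence $\alpha=\beta=z^+$ on $[t+D+6,t+2D+6]$, and every latch is empty or full at the end of this interval. □

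In the second case of the lemma, we say that the counter *advances* at time $t$.

## 4 The number of parameter values

We can now answer the question of the introduction.

**Theorem 4.1 (Slow schedules are necessary and sufficient).** *For every $d\ge1$, one can compute in time polynomial in $d$ a polytope $F$ with the properties of Lemma 2.2 and the following two properties.*

1. *Every reweighted sequence that reaches a solution of $(P_0)$ uses at least $2^d$ distinct weight functions before doing so. In particular, a successful schedule takes at least $2^d$ distinct values, whichever admissible $\theta$ is used.*
2. *For every admissible $\theta$, there are $\bar r>0$ and $q\in(0,1)$ such that every homotopy sequence with $r_0\ge\bar r$, $r_{j+1}\ge qr_j$ and $r_j\to0$ solves $(P_0)$ from some index on. There is also a successful schedule with $2^d+1$ distinct values.*

*Proof.* We describe the network and then prove the two statements.

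*Step 1: the network.* For $z_0=0$, let $\iota(z)$ be the largest $i$ with $z_i=0$. We identify $z$ with the integer $\sum_i2^{d-i}z_i$, so that $z^+=z+1$. By Lemma 3.2, the edge $e_*$ takes the value $1$ if and only if the counter advances from each of $0,1,\dots,2^d-1$.

Add one probe of each type, on the same level, and write $s$ for their common scale. Feed both by circuits such that

$$C(t)=\mathbf 1\{\alpha(t+5-D)=\beta(t+5-D)\},\qquad Z_i(t)=1-\beta_i(t+5-D). \tag{10}$$

Say that the probes are *at rest* at time $t$ if $T_0=T_1=0$ at times $t-1$ and $t$. Define

$$G(t+5)=1\iff\text{the probes are at rest at time }t,\quad T_1(t+1)=1,\quad T_0(t+1)=0. \tag{11}$$

This is a conjunction of six literals. It is computed with the stated delay by chains of one, two or three copying gates, followed by three layers of gates. Our convention on negative times gives $G(0)=\dots=G(4)=0$. Let $F$ be the polytope (4) of this network.

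*Step 2: what the probes measure.* For $0\le z<2^d$, put $h_z=2(2^d-z)$. Say that a run is *testing $z$ at time $t$* if the probes are at rest at time $t$ and the counter is ready in $z$ at time $t+5$.

In this situation, (9) and (10) show that the inner node of the probe of type $\nu$ has load $hs$, where $h=h_z+\nu$. The integer $h\in\{2,\dots,2^{d+1}+1\}$ determines $z$ and $\nu$, and hence the states of all edges at that node. At the output node, $T_\nu$ and all outgoing wires are $0$, so every copy of its load equals $-s$. By (3), the coefficient $\Phi_{T_\nu}$ is therefore

$$\Gamma(h,\omega)=2sN\big(\bar\psi_h-\psi(s)\big)-\frac{\omega(2H)}{2H}, \tag{12}$$

where $\bar\psi_h$ is a fixed convex combination of values of $\psi$ at fixed points of $[hs-\frac13,hs+\frac13]$. For every weight function $\omega$, the quantity $\Gamma(h,\omega)$ is strictly increasing in $h$.

*Step 3: the lower bound.* Suppose that a reweighted sequence reaches a solution of $(P_0)$. By Lemma 2.3, its part from the last preceding visit to the apex is the beginning of a run. In this run the counter advances from every $z<2^d$.

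If it advances from $z$ at time $t+5$, then $t\ge0$. By (11), the run is testing $z$ at time $t$, and the next state has $T_1=1$ and $T_0=0$. The weight function $\omega$ used at that step thus satisfies

$$\Gamma(h_z,\omega)\le0\le\Gamma(h_z+1,\omega). \tag{13}$$

The intervals $[h_z,h_z+1]$ are pairwise disjoint. By strict monotonicity, a given $\omega$ satisfies (13) for at most one $z$. This proves the first statement.

*Step 4: suitable intervals of parameters.* Fix an admissible $\theta$, and write $\Gamma(h,r)$ for (12) with $\omega=\theta'(\cdot/r)$. This is continuous in $r$ and tends to $-\theta'(0)/(2H)<0$ as $r\to\infty$.

It is also positive for some $r$. Let $a=H+s$, so that $a+1\le2H$. Lemma 1.1 with $\kappa=(a+1)/a$ gives an $r$ for which $\omega(a)>(1+1/a)\,\omega(a+1)$. For this $r$,

$$\bar\psi_2-\psi(s)\ge\psi(s+1)-\psi(s)\ge\omega(a)-\omega(a+1)>\frac{\omega(a+1)}a\ge\frac{\omega(2H)}{2H}.$$

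Hence $\Gamma(h,r)\ge\Gamma(2,r)>0$ for all $h$.

We may therefore define

$$\rho_h=\max\{r>0\mid\Gamma(h,r)\ge0\}.$$

Since $\Gamma(h+1,\rho_h)>0$, we have $\rho_h<\rho_{h+1}$. For the same reason, for each $z<2^d$ we can choose a compact interval of positive length

$$I_z\subset(\rho_{h_z},\rho_{h_z+1})\quad\text{on which}\quad\Gamma(h_z+1,\cdot)>0.$$

These intervals are disjoint, and $I_{z+1}$ lies below $I_z$. Moreover,

$$\Gamma(h_z,r)<0\qquad\text{for all }r\ge\min I_z. \tag{14}$$

One more interval is needed to leave the apex. Let $\rho=\rho_{h_0+1}$. At $r=\rho$, formula (12) and the bound $\bar\psi_h\le\psi(H/2)\le\omega(H/2)-\omega(2H)$ give

$$\theta'\Big(\frac H{2\rho}\Big)\ge\Big(1+\frac1{4sNH}\Big)\theta'\Big(\frac{2H}\rho\Big)\ge\Big(1+\frac1U\Big)\theta'\Big(\frac{2H}\rho\Big),$$

because $4sNH\le2NH^2\le U$. At $r=2U\rho/H>\rho$, this reads $\omega(U)\ge(1+1/U)\,\omega(4U)$. Since $U>4$, condition (5) holds at this value of $r$. By continuity it holds on a compact interval $I_{-1}\subset(\rho,\infty)$ of positive length.

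*Step 5: slow schedules succeed.* Consider any schedule with at least $2D+6$ terms in each of $I_{-1},I_0,\dots,I_{2^d-1}$. By Lemma 2.3, the homotopy sequence leaves the apex before the schedule enters $I_0$, and never returns. Count time from its last visit to the apex. Let $j_z$ be the first time at which the parameter lies in $I_z$. Then $j_0\ge0$ and $j_{z+1}\ge j_z+2D+6$.

We show by induction that the run is testing $z$ at some time $t\le j_z$, and that the counter then advances from $z$. The run is testing $0$ at time $0$, because $G(0)=\dots=G(4)=0$.

Suppose that it is testing $z$ at a time $t\le j_z$. By (14), $T_0(t+1)=0$. If also $T_1(t+1)=0$, then $G(t+5)=0$, and the run is still testing $z$ at time $t+1$. This cannot happen at $t=j_z$, where $\Gamma(h_z+1,\cdot)>0$. So for some $t\le j_z$ the run is testing $z$ and $G(t+5)=1$.

By Lemma 3.2, the counter is then ready in $z+1$ at time $t+2D+11$, and $\alpha\ne\beta$ on $[t+8,t+D+10]$. By (10), $C=0$ on $[t+D+3,t+2D+5]$. Lemma 3.1 shows that the probes are at rest at time $t+2D+6$. If $z+1<2^d$, the run is therefore testing $z+1$ at time $t+2D+6\le j_{z+1}$. This completes the induction.

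The counter thus reaches $2^d$ and stays there, so all later iterates solve $(P_0)$.

The assumption of this step holds for every schedule in the second statement if $\bar r=\max I_{-1}$ and $q$ is close enough to $1$. It also holds for a schedule that takes one value in each of the $2^d+1$ intervals, repeats each value $2D+6$ times, and keeps the last one. □

**Remark 4.1.** The first statement assumes nothing about how the weight functions are selected. One may increase $r$, change $\theta$ at every step, randomize, or use knowledge of the solution. Unbounded penalties such as the function $\log(t+r)$ of [3] are covered too. With fewer than $2^d$ weight functions, every iterate has at least $n-1$ non-zero components.

**Remark 4.2.** Problem $(P_0)$ itself is easy on these polytopes: it is solved by the single linear program that maximizes $y_{e_*}$. The lower bound comes from the rule that smaller components receive larger weights.

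## 5 Independence of the tuning

Without the probes, the choice of $\theta$ and of the schedule can affect only the time at which a homotopy sequence leaves its starting point. The trajectory that follows can still carry out a long computation. Consider a quantified Boolean formula

$$Q_1z_1\cdots Q_dz_d\ \chi(z_1,\dots,z_d),\qquad Q_i\in\{\forall,\exists\},\quad d\ge1. \tag{15}$$

Deciding whether such a formula is true is PSPACE-complete [16].

**Theorem 5.1 (One trajectory for all smoothing functions).** *From (15) one can compute in polynomial time a polytope $F$ with the properties of Lemma 2.2. It has an eventually constant sequence of vertices $\bar x^0,\bar x^1,\dots$, starting at the solution of $(P_1)$, such that:*

1. *in every reweighted sequence, $x^j=\bar x^t$ implies $x^{j+1}\in\{\bar x^0,\bar x^{t+1}\}$;*
2. *every homotopy sequence is either constant or of the form $\bar x^0,\dots,\bar x^0,\bar x^1,\bar x^2,\dots$, and the latter holds if $r_j\to0$ and $r_{j+1}\ge2^{-d}r_j$ for all $j$;*
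3. *if (15) is true, then $\bar x^t$ solves $(P_0)$ for all large $t$, and otherwise no $\bar x^t$ does;*
4. *if all quantifiers are universal and $\chi\equiv1$, then the first $\bar x^t$ that solves $(P_0)$ has $t\ge2^d$.*

*Proof.* Use the counter without probes and with $G\equiv1$. For a word with $z_0=0$, call an index $i\ge1$ *pending* if $z_i=0$ and either $Q_i=\forall$ and $\chi(z)=1$, or $Q_i=\exists$ and $\chi(z)=0$. Let $\iota(z)$ be the largest pending index. If there is none, set $\iota(z)=0$ when $\chi(z)=1$, and leave $\iota(z)$ undefined when $\chi(z)=0$.

There are no tolled edges, so the proof of Lemma 3.1 determines each state from the previous one, regardless of the weight function. Thus there is only one run $y(t)$. Let $\bar x^0$ be the apex, and let $\bar x^t$ be the base vertex with state $y(t)$ for $t\ge1$. The first two statements follow from Lemma 2.3, since $U\ge2^{d+1}$.

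Each advance increases the stored integer, so the counter eventually stops. The wires then become constant as well, and so does $\bar x^t$.

The program is the usual short-circuit evaluation of (15). To check this, fix $z_1,\dots,z_k$ and start from $(0,z_1,\dots,z_k,0,\dots,0)$. We claim that advances at indices greater than $k$ lead to a word with no pending index greater than $k$, at which $\chi$ equals the value of $Q_{k+1}z_{k+1}\cdots Q_dz_d\,\chi$.

This is clear for $k=d$. For $k<d$, apply the claim to the longer prefix with $z_{k+1}=0$. If $k+1$ is not pending at the resulting word, the value found already decides $Q_{k+1}$. If it is pending, the counter sets $z_{k+1}=1$ and clears the later digits. The value of this second branch then decides $Q_{k+1}$, and the claim for that branch completes the induction.

For $k=0$, the claim shows that the counter sets $z_0=1$ exactly when (15) is true. Lemma 2.2 gives the third statement. In the situation of the fourth, the counter visits all $2^d$ words with $z_0=0$ before setting $z_0=1$. □

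**Corollary 5.1.** *Given rational $A$ and $b$, it is PSPACE-hard to decide whether some admissible $\theta$ and some schedule lead to a solution of $(P_0)$. The same holds for each fixed admissible $\theta$ and each fixed schedule with $r_j\to0$ and $r_{j+1}\ge r_j/2$.*

*Proof.* On the polytope of Theorem 5.1, all these fixed choices succeed if (15) is true. No reweighted sequence succeeds if it is false. □

**Remark 5.1.** By Lemma 1.1 with $\kappa=U$, every admissible $\theta$ has a value of $r$ that satisfies (5). For this single value, and on the polytope of the fourth statement, exact successive linearization moves through at least $2^d$ vertices before it stops. The finite termination theorem of [9] therefore admits no polynomial bound valid for all $r$, for any admissible $\theta$.

## 6 Conclusion and Outlook

The intermediate values of the smoothing parameter can be indispensable. On the polytopes of Theorem 4.1, every admissible function succeeds under a sufficiently slow schedule, and none succeeds with fewer than $2^d$ parameter values. In terms of the encoding length $\mathcal L$ of the instance, this is at least $2^{\mathcal L^{c}}$ values for some $c>0$ and all large $d$. On the polytopes of Theorem 5.1, no admissible tuning changes the route taken from the $\ell_1$ solution.

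These instances use exact arithmetic and widely separated scales, so they are consistent with the good results on random data reported in [5]. It would be useful to know whether a polynomial number of parameter values suffices after a small random perturbation of the data.

Two restrictions remain. Our proofs use strict concavity, and do not cover penalties with linear or constant pieces. They also use inequalities whose slack variables are not penalized. We do not know whether a single polytope of the form $\{x\ge0\mid Ax=b\}$ can give the same lower bound for all admissible functions.

## References

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

[2] A. E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886.

[3] E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14:877–905, 2008.

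[4] P. W. Goldberg, C. H. Papadimitriou, and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Transactions on Economics and Computation*, 1(2), 2013.

[5] M. Haddou and T. Migot. A smoothing method for sparse optimization over polyhedral sets. Manuscript, IRMAR-INSA Rennes.

[6] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In *ICML*, 2016.

[7] M. W. Krentel. On finding and verifying locally optimal solutions. *SIAM Journal on Computing*, 19(4):742–749, 1990.

[8] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[9] O. L. Mangasarian. Machine learning via polyhedral concave minimization. In *Applied Mathematics and Parallel Computing*, pages 175–188, 1996.

[10] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

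[11] H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky, and C. Jutten. Sparse recovery using smoothed $\ell^0$ (SL0): convergence analysis. arXiv:1001.5073.

[12] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8(2):403–415, 1996.

[13] F. Rinaldi, F. Schoen, and M. Sciandrone. Concave programming for minimizing the zero-norm over polyhedral sets. *Computational Optimization and Applications*, 46(3):467–486, 2010.

[14] T. Roughgarden and J. R. Wang. The complexity of the $k$-means method. In *ESA 2016*, LIPIcs 57, pages 78:1–78:14, 2016.

[15] G. H. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *Journal of the ACM*, 35(2):387–403, 1988.

[16] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.

[17] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45(4):596–616, 2011.

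[18] A. Yurtsever and S. Sra. CCCP is Frank–Wolfe in disguise. In *NeurIPS*, 2022.
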